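# Root-n Estimation of the Density of Regression Observations without Smoothness of the Error Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density of $Y=g(X)+e$, where $g$ is unknown and $e$ is independent of $X$. The covariate has a mildly regular density, bounded above and below on $[0,1]$, and $g$ has a derivative bounded away from zero. Earlier root-$n$ results for this problem use derivatives and moments of the error density. We assume only that this density is bounded and gives probability at least one half to a fixed interval. If $g$ has Hölder smoothness $s\ge 3/2$, a corrected convolution estimator has pointwise mean squared error $O(n^{-1})$, uniformly over the model. The threshold is exact: for $1<s<3/2$ the minimax mean squared error is at least of order $n^{-3(s-1)/s}$. The estimator attains this order when $4/3\le s<3/2$.

KEY WORDS: Convolution estimator, Mean squared error, Minimax rate, Nonparametric regression, Rough error density.

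## 1. Introduction

A kernel estimator of a density has variance of order $(nh)^{-1}$, where the bandwidth $h$ must tend to zero. It therefore converges more slowly than a parametric estimator. The loss can sometimes be avoided when the observations are sums of independent components. We consider $n$ independent observations from the model

$$Y_i=g(X_i)+e_i, \tag{1}$$

with $e_i$ independent of $X_i$. The function $g$ and the densities $f_X$ and $f_e$ are unknown, and the target is the density $f_Y$ of the response.

Frees (1994) found that densities of known functions of several observations can be estimated at the rate $n^{-1/2}$. This was developed by Saavedra & Cao (2000), Schick & Wefelmeyer (2004) and Giné & Mason (2007). Müller (2012) and Li & Tu (2016) treat parametric and semiparametric regression. For model (1), Støve & Tjøstheim (2007, 2012) convolve the distributions of the residuals and the fitted values, and obtain a variance of order $n^{-1}$. Escanciano & Jacho-Chávez (2012) prove uniform convergence on compact sets and allow several covariates, but require $g(X)$ to have a Lipschitz density.

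The closest result is that of Schick & Wefelmeyer (2013). They prove a functional central limit theorem and construct an efficient estimator. They assume that $g$ is twice continuously differentiable with $g'>0$, that $f_e$ has two bounded and integrable derivatives, and that $e$ has a moment of order greater than $8/3$. They also show that estimating $g$ adds

$$\operatorname{var}(e)\,\operatorname{var}\big(f_e'(y-g(X))\big) \tag{2}$$

to the asymptotic variance of the convolution estimator. This term can be arbitrarily large for rough or heavy-tailed errors. In the simulations of Støve & Tjøstheim (2007), too, the estimator deteriorates for exponential and multimodal errors.

We show that the parametric rate needs neither smoothness nor moments of $f_e$. Features of $f_e$ that make $f_Y$ hard to estimate also make $g$ easy to estimate, and the two effects can be balanced without knowing $f_e$. At the same time we lower the smoothness of $g$ from $2$ to $3/2$, and prove that $3/2$ is the least possible. Our conclusions concern the pointwise mean squared error, as in Støve & Tjøstheim (2007). We do not prove a limit distribution or efficiency.

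Several ingredients are borrowed. The first fit of $g$ is a band-limited version of the minimum error entropy criterion; see Fan et al. (2016). Additive corrections based on sample splitting appear in Schick & Wefelmeyer (2013). Ours uses the principle of two-stage least squares (Basmann 1957). The lower bound compares two mixtures, as in Robins et al. (2009), and splits a sparse random graph into components, in the spirit of Shen et al. (2020).

Section 2 constructs the estimator and section 3 gives its rate. Section 4 evaluates it against lower bounds, and section 5 concludes. All proofs are in the appendix.

## 2. The estimator

Let $q$ be the density of $g(X)$. We always use the continuous version $f_Y=f_e*q$. Given a fit $\tilde g$, a point $y$ and a kernel $K$, put

$$\tilde e_i=Y_i-\tilde g(X_i),\qquad Z_i=y-\tilde g(X_i).$$

The kernel estimator averages $K(Z_i-\tilde e_i)$. It has a large variance, but does not depend on $\tilde g$. The convolution estimator averages $K(Z_i-\tilde e_j)$ over pairs. It has a small variance, but inherits the error in $\tilde g$. We split off a part $\Pi$ of bounded rank from $K$, and treat only that part in the first way:

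$$\hat f_Y(y)=\frac1{n(n-1)}\sum_{i\ne j}\big\{K(Z_i-\tilde e_j)-\Pi(Z_i,\tilde e_j)\big\}+\frac1n\sum_i\Pi(Z_i,\tilde e_i). \tag{3}$$

It remains to choose $\tilde g$, $K$ and $\Pi$.

For $1<s\le2$ and $M\ge4$, let $\mathcal G$ be the class of differentiable functions $\gamma$ on $[0,1]$ with

$$|\gamma|\le M,\qquad M^{-1}\le|\gamma'|\le M,\qquad |\gamma'(x)-\gamma'(x')|\le M|x-x'|^{s-1}.$$

The construction takes $4/3\le s\le3/2$. For larger $s$ we use the estimator for $s=3/2$. We divide the data into six samples of equal size. Since this affects only constants, we write $n$ for the size of each. Put

$$L=\log n,\qquad \lambda=\lceil n^{1/3000}\rceil,\qquad m=12000,\qquad w=n^{3/(2s)-1}.$$

The frequency $N$ runs through $1,2,4,\dots$. Let $N_0$ and $N_1$ be the largest such values not exceeding $n^{1/4}$ and $n^{3/(2s)}$. Let $P_N$ be the orthogonal projection in $L_2(\mathbb R)$ on the frequencies $N/2<|t|\le N$, with $|t|\le1$ for $N=1$.

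Fix an even Schwartz function $\kappa_0$ whose Fourier transform takes values in $[0,1]$, equals one for $1/2\le|t|\le1$, and vanishes outside $1/4\le|t|\le2$. Let $\kappa_1=\kappa_0'$, and let $\kappa_{-1}$ be the Schwartz antiderivative of $\kappa_0$. Nets are taken in the supremum norm, have minimal size and consist of elements of $\mathcal G$. Empty averages are zero, and ties are broken by a fixed rule.

**Step 1: Measure the roughness of the errors.** For each $N_0<N\le N_1$, put

$$D_1=\lambda\lceil N^{1/s}\rceil,\qquad D=\lambda^2D_1,\qquad \beta_N=N^{(s+1)/(2s)}/n,\qquad t_N=\lambda^7\beta_N.$$

Let $\mathcal G_N$ be a $(\lambda N)^{-1}$-net of $\mathcal G$. For $\gamma\in\mathcal G_N$, compute from sample 1

$$\tau_{\gamma,j}(z)=\frac Nn\sum_i\kappa_j\big(N(z-Y_i+\gamma(X_i))\big),\qquad j=-1,0,1,$$

$$\operatorname{pen}(\gamma)=\lambda\sum_{j=-1,0}\Big(\|\tau_{\gamma,j}\|_2\sqrt{D/n}+\|\tau_{\gamma,j}\|_\infty D/n\Big).$$

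Compute from sample 2

$$\hat\alpha_N=\max_{\gamma\in\mathcal G_N}\Big\{\frac1n\sum_i\tau_{\gamma,0}(Y_i-\gamma(X_i))-\operatorname{pen}(\gamma)\Big\}.$$

Write $\hat\gamma$ for the maximizer and $\tau_j=\tau_{\hat\gamma,j}$.

**Step 2: Align the residuals.** Divide $[0,1]$ into $D$ equal *short cells* $I$. Let $\gamma_I$ be the tangent line to $\gamma$ at the left end of $I$, with coefficients rounded to multiples of $n^{-4}$. For $\gamma\in\mathcal G_N$ and a multiple $v\in[-2M,2M]$ of $n^{-4}$, let $\bar\tau_{j,I}$ be the average of

$$\tau_j(Y_i-\gamma_I(X_i)+v)$$

over the observations in sample 3 with $X_i\in I$. Accept $(\gamma,v)$ if, for all short cells $I$ and $I'$,

$$\bar\tau_{0,I}\ge\hat\alpha_N/2,\qquad |\bar\tau_{-1,I}-\bar\tau_{-1,I'}|\le\hat\alpha_N/\sqrt\lambda. \tag{4}$$

Call $N$ *active* if $\hat\alpha_N\ge t_N$ and some pair is accepted.

**Step 3: Choose the fit and the kernel.** Let $T$ be the largest active frequency, and let $\tilde g$ be the function in a pair accepted at $T$.

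If no frequency is active, put $T=N_0$ and divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal cells. Then choose $\tilde g$ in an $n^{-1/3}$-net to minimize the range of the cell averages of $\arctan(Y_i-\tilde g(X_i))$ in sample 3.

In both cases put

$$K(z)=\frac{\sin Tz}{\pi z},\qquad \delta=\frac{12}{\sqrt\lambda\,T}.$$

**Step 4: Construct the correction.** Let $W$ and $\hat V$ be the linear maps from $\mathbb R^m$ to $L_2(\mathbb R)$ whose $k$th columns are

$$\frac{\delta^{k-1}}n\sum_iK^{(k)}(\cdot-\tilde e_i),$$

computed from samples 4 and 5, respectively. Let $S$ be the orthogonal projection on the span of the columns of all the maps $P_NW$, $N\le T$. Write the singular value decomposition of $\hat B=S\hat V$ as $\hat Bx_i=b_i\phi_i$, $i\le m$. Put

$$\mu_0=\frac{T^2wL^3}n,\qquad \mu_N=\mu_0+\frac{N^{1+4s/3}}n,$$

$$\Pi(z,z')=\sum_{N\le T}\ \sum_{i:\,b_i^2\ge\mu_N}b_i^{-1}\,(P_N\hat Vx_i)(z)\,\phi_i(z'). \tag{5}$$

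**Step 5: Estimate the density.** Compute (3) from sample 6 and truncate it to $[0,M^2]$.

## 3. Asymptotic properties

Let $\mathcal P(s,M)$ be the set of models (1) that satisfy the following conditions.

> **A1**: The density $f_X$ vanishes outside $[0,1]$ and lies between $M^{-1}$ and $M$ on $[0,1]$. Moreover, $\int_{\mathbb R}\{f_X(x+u)-f_X(x)\}^2\,dx\le M|u|$ for all $u$.
>
> **A2**: The regression function $g$ belongs to $\mathcal G$.
>
> **A3**: The error density satisfies $f_e\le M$, and $P(|e|\le M)\ge1/2$.

The integral condition in A1 holds, for some $M$, if $f_X$ has bounded variation or is Hölder of order $1/2$ on $[0,1]$. Condition A2 quantifies the invertibility assumed by Støve & Tjøstheim (2007), whose variance formula contains $1/g'$. Every bounded density satisfies A3 for some $M$, even one that is nowhere continuous and has no moments. The errors need not be centred, since a constant can be moved between $g$ and $e$ without changing $f_Y$. In particular, every model satisfying the conditions of Schick & Wefelmeyer (2013) belongs to $\mathcal P(2,M)$ for some $M$.

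Put

$$\rho_n^2=\begin{cases}n^{-1},&3/2\le s\le2,\\[2pt] n^{-3(s-1)/s},&1<s<3/2.\end{cases}$$

**Theorem 1.** *Let $4/3\le s\le2$ and $M\ge4$. There is a constant $C=C(s,M)$ such that, for all sufficiently large $n$,*

$$\sup_{\mathcal P(s,M)}\ \sup_{y\in\mathbb R}\ \mathrm E\big(\hat f_Y(y)-f_Y(y)\big)^2\le C\rho_n^2 .$$

Thus for $s\ge3/2$ both the variance and the squared bias are $O(n^{-1})$. There is no logarithmic loss, even at $s=3/2$. The same order holds for the mean integrated squared error over any bounded interval.

The proof rests on two facts. Steps 1–3 find a frequency $T$ above which $f_e$ contributes negligibly to $f_Y$, and they estimate $g$, up to a constant, to a precision much finer than $1/T$. The bias caused by $\tilde g$ can then be expanded in finitely many derivatives of the smoothed residual density. Step 4 removes enough of these terms while keeping the Hilbert–Schmidt norm of $\Pi$ of order $w$. When $s=3/2$, we have $w=1$.

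## 4. Evaluating the corrected estimator

Take $X$ uniform, $g(x)=x$ and $e$ exponential. Then $f_Y$ has a corner at $y=1$, where a kernel estimator with a non-negative symmetric kernel has mean squared error of order at least $n^{-2/3}$. The earlier results for convolution estimators do not apply, because $f_e$ has a jump. Theorem 1 gives $O(n^{-1})$. It also covers Cauchy errors, for which (2) is infinite.

The next result compares the estimator with all others.

**Theorem 2.** *Let $1<s\le2$ and $M\ge4$. There is a constant $c>0$ such that, for all sufficiently large $n$,*

$$\inf_{\hat\theta}\ \sup_{\mathcal P(s,M)}\mathrm E\big(\hat\theta-f_Y(0)\big)^2\ge c\rho_n^2 ,$$

*where the infimum is over all estimators. This remains true if $X$ is known to be uniform and $e$ is known to have mean zero and support in $[-2,2]$.*

Hence, for $1<s\le2$, the parametric rate is attainable over $\mathcal P(s,M)$ **if and only if $s\ge3/2$**. For $4/3\le s\le2$ the minimax mean squared error has the exact order $\rho_n^2$.

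The bound on $f_e$ cannot be replaced by a bound on an integral of a power of $f_e$.

**Proposition 1.** *Let $1<s\le2$, $M\ge4$ and $1\le r<\infty$. If $f_e\le M$ in A3 is replaced by $\|f_e\|_r\le M$, then $n$ times the minimax mean squared error for $f_Y(0)$ tends to infinity.*

## 5. Conclusions

Under A1 and A2 with $s\ge3/2$, the response density can be estimated at the parametric rate for every bounded error density. Neither the exponent $3/2$ nor, within the scale of $L_r$ norms, the uniform bound on the error density can be relaxed.

The estimator serves to establish these rates. Its searches over nets and its constants are not meant for practical use. We have treated one covariate and a monotone regression function, and the exact rate for $1<s<4/3$ remains open.

## Appendix A: Proofs

Until the proof of theorem 2 we take $4/3\le s\le3/2$. This suffices for theorem 1, since $\mathcal P(s,M)$ decreases with $s$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $s$ and $M$, and $n$ is large. "With high probability" means outside an event of probability $O(n^{-2})$, uniformly over the model. We write $\nabla_uh=h(\cdot+u)-h$, $\operatorname{osc}h=\sup h-\inf h$ and $\rho=\rho_n$. The definitions give

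$$\rho=wn^{-1/2},\qquad N_1^{1-s}\lesssim\rho,$$

and, for $N\le N_1$,

$$N\le nw,\qquad N^{1-2s/3}\le w,\qquad \beta_N\le1.$$

The last inequality uses $3(s+1)\le4s^2$.

Besides standard scalar exponential inequalities, we use two published results. First, an $\epsilon$-net of $\mathcal G$ has log-cardinality $O(\epsilon^{-1/s})$ (Kolmogorov & Tikhomirov 1961). Second, let $\xi_i$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le b$ and $\operatorname{var}\langle\xi_i,\phi\rangle\le\sigma^2$ for all unit vectors $\phi$. By Talagrand's inequality (Bousquet 2002), with probability at least $1-e^{-x}$,

$$\Big\|\frac1n\sum_i\xi_i-\mathrm E\xi_1\Big\|\lesssim\frac b{\sqrt n}+\sigma\sqrt{\frac xn}+\frac{bx}n. \tag{6}$$

**Lemma 1.** *For $\gamma\in\mathcal G$, the density $q_\gamma$ of $\gamma(X)$ satisfies $q_\gamma\le M^2$ and $\|\nabla_uq_\gamma\|_2\lesssim u^{s-1}$ for $0<u\le1$. Consequently $\|P_Nq_\gamma\|_2\lesssim N^{1-s}$.*

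*Proof.* Extend $\gamma$ to $\mathbb R$ by its tangents at the endpoints, and let $x(z)$ be its inverse. Then $q_\gamma=p\,|x'|$ with $p=f_X\circ x$. The factor $|x'|$ is bounded by $M$ and is Hölder of order $s-1$.

Average the inequality $\|\nabla_up\|_2\le\|\nabla_vp\|_2+\|\nabla_{u-v}p\|_2$ over $0<v<u$, and change variables. By A1,

$$\|\nabla_up\|_2^2\le\frac4u\int_0^u\|\nabla_vp\|_2^2\,dv\lesssim\frac1u\iint_{|x-x'|\le Mu}\{f_X(x)-f_X(x')\}^2\,dx\,dx'\lesssim u.$$

Since $s-1\le1/2$, this proves the bound on $\nabla_uq_\gamma$. For the last claim, note that $|e^{it/N}-1|$ is bounded below on $N/2<|t|\le N$, and apply Plancherel's identity. The case $N=1$ is immediate. ∎

**Lemma 2.** *With probability $1-O(n^{-1})$,*

$$\operatorname{osc}(\tilde g-g)\le\delta,\qquad \sum_{N>T}\|P_Nf_e\|_2\,N^{1-s}\lesssim\rho. \tag{7}$$

*Proof.* Fix $N_0<N\le N_1$, and omit the index $N$ from $\hat\alpha$, $\beta$ and $t$. We have

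$$\log|\mathcal G_N|+L\lesssim D,\qquad D/n\lesssim\lambda^3\beta,\qquad ND/n^2\lesssim\lambda^3\beta^2\le\lambda^3\beta. \tag{8}$$

Let $e'$ be an independent copy of $e$, and put

$$A_j(v)=\mathrm E\,N\kappa_j\big(N(e-e'+v)\big),\qquad \alpha=A_0(0),\qquad \bar\alpha=\alpha+t.$$

The characteristic function of $e-e'$ is non-negative. Fourier inversion therefore gives

$$\|P_Nf_e\|_2^2\le\alpha,\qquad |A_0|\le\alpha,\qquad |A_j|\lesssim\alpha,\qquad A_0'=NA_1 .$$

Let $g^\circ\in\mathcal G_N$ be within $(\lambda N)^{-1}$ of $g$.

*Sample 1.* Put $C_{\gamma,j}(v)=\int\tau_{\gamma,j}(z+v)f_e(z)\,dz$. This is the sample average of $F_j(v-Y_i+\gamma(X_i))$, where $F_j(z)=\mathrm E\,N\kappa_j(N(e+z))$. We have $\|F_j\|_\infty\lesssim1$, $\|F_j'\|_\infty\lesssim N$ and, by Plancherel's identity, $\|F_j\|_2^2\lesssim\alpha$.

The residual $Y-\gamma(X)$ has a density bounded by $M$, so the summands have variance $O(\alpha)$. Apply Bernstein's inequality on $\mathcal G_N$ times a grid of mesh $n^{-4}$. With high probability, for all $\gamma\in\mathcal G_N$, $|v|\le5M$ and $j=-1,0,1$,

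$$\big|C_{\gamma,j}(v)-\mathrm EA_j\big(v+\gamma(X)-g(X)\big)\big|\lesssim\sqrt{\alpha D/n}+D/n\lesssim\bar\alpha/\lambda. \tag{9}$$

The mean of $\tau_{g^\circ,j}$ is a mixture of translates of the convolution of $f_e$ with $N\kappa_j(N\cdot)$. Its $L_2$ norm is thus $O(\sqrt\alpha)$. By (6), with high probability,

$$\|\tau_{g^\circ,j}\|_2\lesssim\sqrt\alpha+\sqrt{N/n}.$$

Next apply Chernoff's bound to the $n$ intervals of length $1/N$ that start at a residual $Y_i-g^\circ(X_i)$. With high probability, every interval of that length contains $O(L(1+n/N))$ residuals. As $\kappa_j$ decays rapidly, $\|\tau_{g^\circ,j}\|_\infty\lesssim L(1+N/n)$. By (8),

$$\operatorname{pen}(g^\circ)\lesssim\lambda^{5/2}\sqrt{\alpha\beta}+\lambda^4L\beta\lesssim\bar\alpha/\lambda. \tag{10}$$

*Sample 2.* Condition on sample 1. By Bernstein's inequality and (8), with high probability each average in step 1 is within $\operatorname{pen}(\gamma)/2$ of its mean $\mathrm EC_{\gamma,0}(g(X)-\gamma(X))$. By (9), this mean is at most $\alpha+O(\bar\alpha/\lambda)$ for every $\gamma$, and it equals $\alpha+O(\bar\alpha/\lambda)$ for $\gamma=g^\circ$. With (10) we obtain

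$$\alpha-O(\bar\alpha/\lambda)\le\hat\alpha\le\alpha+O(\bar\alpha/\lambda)-\operatorname{pen}(\hat\gamma)/2 .$$

If $\hat\alpha<t$, it follows that $\alpha\le2t$.

Suppose now that $\hat\alpha\ge t$. Then $\bar\alpha\le3\hat\alpha$ and $\operatorname{pen}(\hat\gamma)\lesssim\hat\alpha/\lambda$. Write $C_j=C_{\hat\gamma,j}$. By (9), on $[-5M,5M]$,

$$|C_j|\lesssim\hat\alpha\quad(j=-1,0,1),\qquad C_j'=NC_{j+1}\quad(j=-1,0). \tag{11}$$

Also $\mathrm EC_0(g(X)-\hat\gamma(X))\ge\hat\alpha$. Hence some grid point $v^\circ\in[-2M,2M]$ has $C_0(v^\circ)\ge3\hat\alpha/4$.

*Sample 3.* Since $D\lesssim\lambda^3n^{27/32}$, with high probability each short cell contains at least $n/(2MD)$ observations. The number of possible functions $\gamma_I-v$ is polynomial in $n$. Condition on the first two samples and on the cell memberships. Bernstein's inequality shows that, with high probability, all the averages $\bar\tau_{j,I}$, $j=-1,0$, are within

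$$O\big(L\operatorname{pen}(\hat\gamma)/\lambda\big)=O(\hat\alpha/\lambda)$$

of their means. On $I$ we have $|\gamma-\gamma_I|\lesssim(\lambda N)^{-1}$. Writing $h=g-\gamma+v$ and using (11), we get

$$\bar\tau_{j,I}=\mathrm E\big[C_j(h(X))\mid X\in I\big]+O(\hat\alpha/\lambda). \tag{12}$$

In particular $(g^\circ,v^\circ)$ is accepted, so $N$ is active.

*Accuracy of an accepted pair.* Let $(\gamma,v)$ be any accepted pair, and put $\sigma=\lambda D_1/N$. Divide $[0,1]$ into $D_1$ equal *long cells*, each a union of short cells. We prove three claims.

(a) *If an interval $J$ is a union of short cells and $|h'|\le2\sigma$ on $J$, then $h(J)$ has length at most $12/(\sqrt\lambda N)$.*

On each short cell in $J$, the function $h$ varies by at most $2/(\lambda N)$. By (4), (11) and (12), $C_0\ge\hat\alpha/4$ on the interval $h(J)$, and $C_{-1}$ varies there by at most $3\hat\alpha/\sqrt\lambda$. The claim follows from $C_{-1}'=NC_0$.

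(b) *There is a point at which $|h'|\le\sigma$.*

Suppose there is none, and consider $\int C_0(h)f_X$. On each long cell, replace $h$ by a tangent. This changes $h$ by $O(D_1^{-s})=O((\lambda N)^{-1})$. Replace also $f_X$ by its mean on the cell. By A1, this changes $f_X$ by $O(D_1^{-1/2})$ in $L_2[0,1]$. By (11), the total change in the integral is $O(\hat\alpha/\sqrt\lambda)$.

The integral over a long cell can now be evaluated using $C_{-1}$, and it is

$$O\big(\hat\alpha/(N\sigma)\big)=O\big(\hat\alpha/(\lambda D_1)\big).$$

Thus $\int C_0(h)f_X\lesssim\hat\alpha/\sqrt\lambda$. But (4) and (12) show that this integral is at least $\hat\alpha/3$, a contradiction.

(c) *There is no point at which $|h'|=\sigma$.*

On a long cell, $h'$ varies by $O(D_1^{1-s})=O(\sigma/\lambda^2)$. On a long cell containing such a point we would have $\sigma/2\le|h'|\le2\sigma$. Then $h$ would vary there by at least $\sigma/(2D_1)=\lambda/(2N)$, contradicting (a).

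Since $h'$ is continuous, (b) and (c) give $|h'|<\sigma$ everywhere. By (a) with $J=[0,1]$,

$$\operatorname{osc}(\gamma-g)\le12/(\sqrt\lambda N).$$

A union bound makes all these conclusions simultaneous over the $O(L)$ frequencies.

*The default fit.* Put $\Phi(v)=\mathrm E\arctan(e+v)$. By A3, $\Phi'$ is bounded away from zero on $[-2M,2M]$. With high probability, every cell in step 3 contains at least a constant times $n^{2/3}$ observations.

On a cell, approximate $\gamma$ by a multiple of $n^{-1/3}$, and apply Hoeffding's inequality to these finitely many constants. Since arctan is Lipschitz, with high probability each cell average is within $O(n^{-1/3}\sqrt L)$ of $\Phi(g(x)-\gamma(x))$, for all $x$ in the cell and all $\gamma\in\mathcal G$. The net point nearest to $g$ therefore gives a range of this order, and so does the minimizer. Hence the default fit has

$$\operatorname{osc}(\tilde g-g)\lesssim n^{-1/3}\sqrt L=o\big(\lambda^{-1/2}N_0^{-1}\big).$$

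This completes the proof of the first part of (7).

*The tail.* Every $T<N\le N_1$ is inactive, so $\|P_Nf_e\|_2^2\le2t_N$. For $s\ge4/3$,

$$\frac{s+1}{4s}+1-s\le1-\frac{2s}3-\frac1{144}.$$

For $N>N_1$ we use $\|P_Nf_e\|_2^2\le M$. The sum in (7) is therefore at most a constant times

$$\lambda^{7/2}n^{-1/2}wN_0^{-1/144}+N_1^{1-s}\lesssim\rho. \qquad∎$$

From now on we condition on samples 1–3, assume (7), and fix $y$. Let $(Z,\tilde e)$ and $(Z',\tilde e')$ come from two independent new observations. Let $\bar f$ and $\tilde q$ be the densities of $\tilde e$ and $Z$. Then $\bar f\le M$, the density $\tilde q$ satisfies the bounds of lemma 1, and the joint density of $(Z,\tilde e)$ is at most $M^3$.

Put $R(z,z')=K(z-z')-\Pi(z,z')$. We identify kernels with their integral operators, so that $R=P-\Pi$ with $P=\sum_{N\le T}P_N$. Let $V$ be the map with columns

$$v_k=\delta^{k-1}(P\bar f)^{(k)},\qquad k=1,\dots,m.$$

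It is the common mean of $W$ and $\hat V$.

**Lemma 3.** *There are functions $r_1,\dots,r_m$, not depending on samples 4–6, such that*

$$\|P_Nr_k\|_2\lesssim\min(\delta,N^{-s}),\qquad N\le T, \tag{13}$$

*and, for expectations taken with $\Pi$ fixed,*

$$\mathrm ER(Z,\tilde e)-\mathrm ER(Z,\tilde e')=\sum_{k=1}^m\langle Rv_k,r_k\rangle+O\big(n^{-2}(\sqrt T+\|\Pi\|_{HS})\big). \tag{14}$$

*Proof.* Put $\Delta=\tilde g-g$ and $U(x)=\{\Delta(x)-\Delta(0)\}/\delta$, so that $|U|\le1$. For complex $|z|\le1/2$ we have $|\mathrm Ee^{zU(X)}|\ge2-e^{1/2}>1/3$. We can therefore expand

$$\frac{e^{zu}}{\mathrm Ee^{zU(X)}}=1+\sum_{k\ge1}a_k(u)z^k .$$

By Cauchy's estimates, $a_k$, $a_k'$ and $a_k''$ are $O(2^k)$ on $[-1,1]$.

Given $X=x$, the density of $\tilde e$ is $f_x=f_e(\cdot+\Delta(x))$. Its Fourier transform is that of $\bar f$ multiplied by the ratio above, with $u=U(x)$ and $z=it\delta$. Since $(T\delta)^m\lesssim n^{-2}$,

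$$\Big\|Pf_x-P\bar f-\sum_{k=1}^m\delta a_k(U(x))\,v_k\Big\|_2\lesssim n^{-2}.$$

The left side of (14) equals $\mathrm E[\{R(f_X^{*}-\bar f)\}(Z)]$, where $f_X^{*}$ denotes $f_x$ at $x=X$. Moreover $R=RP$ and $\mathrm E\|R(Z,\cdot)\|_2\lesssim\sqrt T+\|\Pi\|_{HS}$. This proves (14) with

$$r_k=h_k\tilde q,\qquad h_k(z)=\delta a_k\big(U(\tilde g^{-1}(y-z))\big).$$

We extend $h_k$ continuously by constants outside the support of $\tilde q$.

It remains to prove (13). Clearly $|h_k|\lesssim\delta$, so $\|r_k\|_2\lesssim\delta$. The mean value theorem on intervals of length $\delta^{1/s}$ gives $\|\Delta'\|_\infty\lesssim\delta^{1-1/s}$. The derivative of $\delta a_k(U)$ is $a_k'(U)\Delta'$. It is bounded, and its increment over a distance $u$ is at most a constant times

$$u^{s-1}+\delta^{1-1/s}\min(1,u\delta^{-1/s})\le2u^{s-1}.$$

Thus $h_k$ is Lipschitz on $\mathbb R$, and $h_k'$ is Hölder of order $s-1$ on the support of $\tilde q$. It follows that $|\nabla_u^2h_k|\lesssim u^s$, except on a set of measure $O(u)$ near the two endpoints, where it is $O(u)$. Now use

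$$\nabla_u^2(h_k\tilde q)=h_k(\cdot+2u)\nabla_u^2\tilde q+2(\nabla_uh_k)(\cdot+u)\nabla_u\tilde q+\tilde q\,\nabla_u^2h_k .$$

For $\delta\le u\le1$, lemma 1 gives

$$\|\nabla_u^2r_k\|_2\lesssim\delta u^{s-1}+u^s+u^{3/2}\lesssim u^s.$$

Take $u=1/N$ and apply Plancherel's identity as in lemma 1. ∎

**Lemma 4.** *There is an event $\Omega$, determined by samples 4 and 5 and of conditional probability $1-O(n^{-1})$, on which $\|\Pi\|_{HS}\lesssim w$. Moreover,*

$$\mathrm E\Big[1_\Omega\Big(\sum_k\langle Rv_k,r_k\rangle\Big)^2\Big]\lesssim\rho^2.$$

*Proof.* Norms of maps on $\mathbb R^m$ are operator norms. Put

$$\nu_N=N^3/n,\qquad \epsilon_N^2=N^2wL^2/n,\qquad \zeta=\hat V-V,\qquad B=SV,\qquad E=S\zeta .$$

Note that $\sum_{N\le T}\epsilon_N^2=o(\mu_0)$, and that $S$ commutes with every $P_N$.

*Sampling errors.* Since $\delta N\le1$, a summand in the $k$th column of $P_NW$ or $P_N\hat V$ has norm $O(N^{3/2})$. Its inner product with $\phi$ is $\pm\delta^{k-1}(P_N\phi)^{(k)}(\tilde e_i)$, and

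$$\operatorname{var}\big\{\delta^{k-1}(P_N\phi)^{(k)}(\tilde e)\big\}\le MN^2\|P_N\phi\|_2^2. \tag{15}$$

Recall that $N\le nw$. By (6) and Bernstein's inequality, there is an event $\Omega$ of the stated probability on which the following hold for all $N\le T$:

- The norms of $P_N(W-V)$ and $P_N\zeta$ are $O(\sqrt{\nu_N}+\epsilon_N)$.
- The projection of $P_N(W-V)$ on the range of $P_NV$ has norm $O(\epsilon_N)$.
- The projection of $P_N\zeta$ on the range of $P_NW$ has norm $O(\epsilon_N)$.

The last two statements concern subspaces of dimension at most $m$ that are independent of the error being projected. The last one implies $\|E\|^2\le\mu_0$. We work on $\Omega$.

*The projection $S$ retains enough of $V$.* For a unit vector $x$, put $a=\|P_NVx\|_2$ and $b=\|P_NBx\|_2$. Since $P_NWx$ lies in the range of $S$,

$$a^2-O(\epsilon_Na)\le\langle P_NVx,P_NWx\rangle=\langle P_NBx,P_NWx\rangle\le b\{a+O(\sqrt{\nu_N}+\epsilon_N)\}.$$

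Consequently, for every $x\in\mathbb R^m$,

$$\|P_NVx\|_2^2\lesssim\|P_NBx\|_2^2+\sqrt{\nu_N}\,|x|\,\|P_NBx\|_2+\epsilon_N^2|x|^2. \tag{16}$$

*The norm of $\Pi$.* By orthogonality, (16) and the bound on $P_N\zeta$,

$$\|\Pi\|_{HS}^2=\sum_i\sum_{N:\,\mu_N\le b_i^2}\frac{\|P_N\hat Vx_i\|_2^2}{b_i^2}\lesssim\sum_i\sum_{N:\,\mu_N\le b_i^2}\frac{\|P_NBx_i\|_2^2+\epsilon_N^2+\nu_N}{b_i^2}.$$

Only indices with $b_i^2\ge\mu_0$ occur. For these, $\|Bx_i\|_2\le b_i+\|E\|\le2b_i$. So the first two terms contribute $O(1)$. The geometric sum of the $\nu_N$ is of the order of its last term. At that term,

$$\nu_N/b_i^2\le\nu_N/\mu_N\le N^{2-4s/3}\le w^2.$$

Hence $\|\Pi\|_{HS}\lesssim w$.

*The remaining bias.* Define

$$\hat B_N^+=\sum_{i:\,b_i^2\ge\mu_N}b_i^{-1}x_i\langle\phi_i,\cdot\rangle,\qquad Q_N=\hat B_N^+\hat B,\qquad \Gamma_N=\hat B_N^+B=Q_N-\hat B_N^+E.$$

Here $Q_N$ is the orthogonal projection on the retained vectors $x_i$, and so $\|\Gamma_N\|\le2$. Since $\hat B_N^+S=\hat B_N^+$, definition (5) gives $P_N\Pi V=P_N\hat V\Gamma_N$. Thus

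$$P_NRV=P_NV(I-\Gamma_N)-P_N\zeta\,\Gamma_N. \tag{17}$$

Let $\zeta_l$ be the columns of $\zeta$. The contribution of the second term of (17) to $\sum_k\langle Rv_k,r_k\rangle$ is at most

$$2\sum_{N\le T}\sum_{k,l}|\langle P_N\zeta_l,r_k\rangle|$$

in absolute value. By (13), (15) and Minkowski's inequality, this has root mean square $O(n^{-1/2}\sum_NN^{1-s})=O(n^{-1/2})$.

For the first term, put $\theta_N=\sqrt{\mu_0}+\max\{b_i:b_i^2<\mu_N\}$, with an empty maximum equal to zero. The identity

$$B(I-\Gamma_N)=\hat B(I-Q_N)+\hat B\hat B_N^+E-E(I-\Gamma_N)$$

shows that $\|B(I-\Gamma_N)\|\lesssim\theta_N$. By (13) and (16), the first term of (17) contributes at most a constant times

$$\sum_{N\le T}\big(\theta_N+\theta_N^{1/2}\nu_N^{1/4}\big)\min(\delta,N^{-s}). \tag{18}$$

We bound separately the parts of (18) that come from $\sqrt{\mu_0}$ and from each $b_i$.

For $\sqrt{\mu_0}$, use $\mu_0\delta^2\lesssim wL^3/(\lambda n)$ and $\min(\delta,N^{-s})\le\delta^{1/2}N^{-s/2}$. Since $N^{3/4-s/2}\le w^{3/4}$, this part is at most a constant times

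$$Ln^{-1/2}\Big\{(wL^3/\lambda)^{1/2}+(wL^3/\lambda)^{1/4}w^{3/4}\Big\}\lesssim\rho.$$

The same bound covers every $b_i$ with $b_i^2\le2\mu_0$.

For any other $b_i$, the inequality $b_i^2<\mu_N$ implies

$$b_i^2<2N^{1+4s/3}/n\le2\nu_N.$$

Let $N(i)$ be the first frequency with $b_i^2<\mu_N$; if there is none, $b_i$ does not enter (18). The part due to $b_i$ is at most a constant times

$$b_i^{1/2}n^{-1/4}\sum_{N\ge N(i)}N^{3/4-s}\lesssim n^{-1/2}N(i)^{1-2s/3}\le\rho.$$

There are at most $m$ singular values, so (18) is $O(\rho)$. ∎

**Proof of theorem 1.** By lemma 1, $0\le f_Y\le M^2$. Truncation therefore cannot increase the error, and the exceptional events of lemmas 2 and 4 contribute $O(n^{-1})$. Outside these events, condition on samples 1–5 and consider (3) before truncation.

We first treat the bias. Since $Z-\tilde e=y-Y$, the conditional mean of (3) is

$$\mathrm ER(Z,\tilde e')+\mathrm E\Pi(Z,\tilde e)=(Pf_Y)(y)-\{\mathrm ER(Z,\tilde e)-\mathrm ER(Z,\tilde e')\}.$$

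By lemmas 3 and 4, the term in braces contributes $O(\rho^2)$ to the mean squared error. By the Cauchy–Schwarz inequality and lemmas 1 and 2,

$$|f_Y(y)-(Pf_Y)(y)|\le\sum_{N>T}\|P_Nf_e\|_2\|P_Nq\|_2\lesssim\rho.$$

We turn to the variance. The density of $(Z,\tilde e)$ is bounded, so the single sum in (3) has variance $O(\|\Pi\|_{HS}^2/n)=O(w^2/n)$. The double sum is a U-statistic, and the marginal densities are bounded. Hoeffding's decomposition bounds its variance by a constant times

$$\frac{\|R\bar f\|_2^2+\|R^*\tilde q\|_2^2}n+\frac{\mathrm ER(Z,\tilde e')^2}{n^2}\lesssim\frac{w^2}n+\frac{T+w^2}{n^2}\lesssim\rho^2,$$

where we used $T\le nw$. No constant depends on $y$. ∎

**Proof of theorem 2.** We use the method of two fuzzy hypotheses (Tsybakov 2009, chapter 2) in the following form. Suppose the values of a functional on the supports of two priors are separated by $d$, and the two mixture distributions are at total variation distance at most $1/2$. Then the minimax mean squared error is at least a constant times $d^2$. Throughout, $X$ is uniform.

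For $s\ge3/2$, take $g(x)=x$ and $f_e=\frac141_{[-2,2]}\pm c_0n^{-1/2}\chi$. Here $\chi$ is bounded and supported in $[-2,2]$, with

$$\int\chi=\int z\chi(z)\,dz=0,\qquad \int_{-1}^0\chi\ne0.$$

The values of $f_Y(0)=\int_{-1}^0f_e$ differ by a multiple of $n^{-1/2}$. The squared Hellinger distance between the samples is $O(c_0^2)$. A small $c_0$ gives the result.

Now let $1<s<3/2$. Choose a non-zero smooth function $\psi$ supported in $[1/4,3/4]$, with $|\psi|\le1/4$ and $\int\psi=\int z\psi(z)\,dz=0$. Put $N=\lceil n^{3/(2s)}\rceil$ and $b=c_0N^{1-s}$. Let $\omega_0,\dots,\omega_{N-1}$ be independent uniform signs. The two priors correspond to the two choices of sign in

$$g(x)=x\pm\frac bN\sum_k\omega_k\psi'(Nx-k),\qquad f_e(z)=\frac14\Big\{1_{[-2,2]}(z)+\sum_j\omega_j\psi(-Nz-j)\Big\}.$$

For small $c_0$, all these models belong to $\mathcal P(s,M)$, and the errors have mean zero. By Taylor's formula, uniformly in the signs $\omega$,

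$$f_Y(0)=\frac14+\frac1{4N}\sum_k\omega_k\int_0^1\psi\big(\xi\pm b\omega_k\psi'(\xi)\big)\,d\xi=\frac14\pm\frac b4\|\psi'\|_2^2+O(b^2).$$

The separation is thus of order $b\asymp\rho_n$.

In the joint density $f_e(y-g(x))$, replace the indicator of $|y-g(x)|\le2$ by that of $|y-x|\le2$. This changes the law of the sample by $O(nb/N)=O(n^{-1/2})$ in total variation. Represent each observation by

$$NX=k+\xi,\qquad N(X-Y)=j+\eta,$$

with $j,k$ integers and $\xi,\eta\in[0,1)$. The indices $k$ and $j$ are now independent and uniform on $\{0,\dots,N-1\}$ and $\{-2N,\dots,2N-1\}$, under every model. Given the indices, $(\xi,\eta)$ is uniform unless $0\le j<N$. In that case its density is

$$1+\omega_j\psi\big(\eta\pm b\omega_k\psi'(\xi)\big)=1+\omega_jA(\xi,\eta)\pm\omega_j\omega_kB(\xi,\eta). \tag{19}$$

Here $A$ and $B$ are the even and odd parts, as functions of $b$, of $\psi(\eta+b\psi'(\xi))$. The density (19) is at least $3/4$, and $|B|\lesssim b$.

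Condition on all the indices. Form a multigraph on $\{0,\dots,N-1\}$ with an edge $\{j,k\}$ for each observation with $0\le j<N$. Both mixtures factorize over the connected components of this graph.

Consider a component with at most two edges and no loop. Multiply its factors (19), and look at the terms that depend on the choice of $\pm$. Each contains either two distinct signs $\omega_j\omega_k$ and no others, or a product of three signs. All such terms have mean zero. The two mixtures therefore agree on this component.

For any other component, convexity and subadditivity bound the squared Hellinger distance by $O(b^2)$ times the number of its edges. Each of these edges belongs to a connected triple of edges, or to a component with at most two edges and a loop. Three given observations form a connected triple with probability $O(N^{-2})$, and a given observation is a loop with probability $O(N^{-1})$. Averaging over the indices, the squared Hellinger distance between the mixtures is at most a constant times

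$$b^2\Big(\frac{n^3}{N^2}+\frac nN\Big)=c_0^2\Big(\frac{n^3}{N^{2s}}+\frac n{N^{2s-1}}\Big)\le2c_0^2 .$$

For small $c_0$ and large $n$, the total variation distance between the original mixtures is at most $1/2$. ∎

**Proof of proposition 1.** Let $\psi$ be smooth and supported in $(0,1)$, with $\int\psi^2=1$. Let $\varphi$ be the standard normal density. For a large fixed $H$, put $u=H^{-r-1}$ and

$$f_e(z)=(1-Hu)\varphi(z)+H\psi^2(-z/u).$$

Then $\|f_e\|_r\le1+H^{-1/r}\|\psi^2\|_r\le M$ and $P(|e|\le M)\ge1/2$. By convexity, the Fisher information for location is $O(H/u)$.

Let $X$ be uniform and $g_\theta(x)=x+\theta(\psi^2)'(x/u)$. This function belongs to $\mathcal G$ for small $\theta$. The squared Hellinger distance between single observations under $g_\theta$ and $g_0$ is $O(\theta^2H)$. The derivative of $f_Y(0)$ at $\theta=0$ is $H\|(\psi^2)'\|_2^2+O(u)$.

Compare $\theta=0$ with $\theta=c_0(nH)^{-1/2}$, where $c_0$ is small. The two-point bound shows that the lower limit of $n$ times the minimax risk is at least $cH$, with $c>0$ independent of $H$. Let $H\to\infty$. ∎
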